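# Solution sets of split variational inequalities with a nonlinear transformation: a sharp planar threshold and an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Yin, Hussain and Asiri study a split variational inequality whose two parts are coupled by a nonlinear, strongly monotone transformation. We ask how far beyond convex solution sets this framework reaches. A planar region bounded by a piecewise $C^2$ Jordan curve without cusps is a solution set if and only if the largest backward turn $\beta$ of its boundary tangent is less than $\pi$. If the transformation is $\tau$-strongly monotone and $L$-Lipschitz on such a region, then $L/\tau\ge\sec(\beta/2)$, and this inequality is sharp. We also construct polygons with $3n+10$ vertices and a common value $\beta<\pi$ which are uniformly bi-Lipschitz to rectangles but force $L/\tau\ge(5/2)^n$. In $\mathbb R^d$ we characterize, by families of rays, when a solution set can contain a given compact set and miss a given finite set. Pairwise disjoint rays suffice in the plane, whereas $\mathbb R^3$ has minimal obstructions of every size $n\ge3$.

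*Mathematics Subject Classification.* 47H05, 47J20, 30C45, 52A30.

*Key words and phrases.* Split variational inequality, strongly monotone transformation, close-to-convex region, lower bound.

## 1. INTRODUCTION

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and operators $\phi:C\to C$, $\varphi:C\to H$ and $\psi:H\to H$. Put

$$\mathrm{Sol}(C,\varphi,\phi)=\{x\in C:\langle\varphi(x),\phi(y)-\phi(x)\rangle\ge0\ \ \forall y\in C\},$$

$$\mathrm{Sol}_d(C,\psi)=\{x\in C:\langle\psi(y),y-x\rangle\ge0\ \ \forall y\in C\}.$$

The first set consists of the solutions of Noor's generalized variational inequality ([11]), and the second of the solutions of a dual variational inequality. Our subject is

$$\Xi=\{x\in \mathrm{Sol}(C,\varphi,\phi):\phi(x)\in \mathrm{Sol}_d(C,\psi)\}.\tag{1.1}$$

Yin, Hussain and Asiri [16] propose a self-adaptive forward-backward-forward algorithm for finding a point of $\Xi$. Their hypotheses on the operators are as follows.

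- **(H1)** $\phi$ is weakly continuous, maps $C$ onto $C$, and is $\tau$-strongly monotone for some $\tau>0$, that is, $\langle\phi(x)-\phi(y),x-y\rangle\ge\tau\|x-y\|^2$.
- **(H2)** $\langle\varphi(x)-\varphi(y),\phi(x)-\phi(y)\rangle\ge\vartheta\|\varphi(x)-\varphi(y)\|^2$ for some $\vartheta>0$.
- **(H3)** $\psi$ is quasimonotone on $H$ and Lipschitz on $C$, and $\psi(q)=0$ whenever $z_n\rightharpoonup q$ and $\liminf\|\psi(z_n)\|=0$.

We call a nonempty set a *solution set in $H$* if it equals $\Xi$ for some data in $H$ satisfying (H1)–(H3).

In the split variational inequality of Censor, Gibali and Reich [1], the coupling map is linear. Allowing a nonlinear map, as was also done in [15], is one of the main advances claimed in [16]. The set $\Xi$, which is convex for linear $\phi$, can then be nonconvex.

The purpose of this paper is to measure that gain and its price. We express the price by $L/\tau$, where $L$ is a Lipschitz constant of $\phi$. The estimates in [16] concern $\phi(x_n)$, and $L/\tau$ is the factor that appears when a relative error bound for $\phi(x_n)$ is converted into one for $x_n$.

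For a planar region $S$ bounded by a piecewise $C^2$ Jordan curve without cusps, let $\beta(S)$ be the largest net angle through which the tangent turns backward along a boundary arc. We prove the following.

1. Such a region is a solution set exactly when $\beta(S)<\pi$. Placing the plane in a larger Hilbert space does not help. A Lipschitz transformation must satisfy the sharp inequality $L/\tau\ge\sec(\beta(S)/2)$ (Theorems 3.1 and 3.2).
2. There are polygonal solution sets with $3n+10$ vertices and fixed $\beta<\pi$ that require $L/\tau\ge(5/2)^n$. Maps that need not be monotone make the same polygons convex with bounded distortion (Theorem 3.3).
3. A solution set in $\mathbb R^d$ can contain a compact set $X$ and miss a finite set $F$ exactly when $F$ is covered by rays that miss $X$ and satisfy a linear feasibility condition (Theorem 3.4). In the plane it suffices that the rays be disjoint. In $\mathbb R^3$ it does not (Corollary 3.1 and Theorem 3.5).

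The closest earlier work lies outside the theory of variational inequalities. The threshold $\pi$ is that of Kaplan [7], who characterized the images of convex domains under holomorphic maps whose derivative has positive real part. These are the close-to-convex domains. Pommerenke [12] studied a quantitative version, and Lewandowski [9] identified these domains with those whose complement is a union of noncrossing half-lines. Chodosh, Jain, Lindsey, Panchev and Rubinstein [2] showed that a backward turn greater than $\pi$ obstructs continuity of optimal transport from a convex domain. For recent work on inverses of strictly monotone maps with nonconvex range, see [14].

We use the comparison of tangent directions from [2, 7], and Kaplan's construction is the first step in Theorem 3.2. His map, however, is defined only on the region and is never bi-Lipschitz at a reflex corner. The additions in item 1 are the exclusion of $\beta=\pi$ for all continuous strongly monotone maps, the global bi-Lipschitz realization, and the sharp constant. To our knowledge, items 2 and 3 are new. The convergence theorem of [16] is not used.

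## 2. PRELIMINARIES

For a closed convex set $K$, we write $\mathrm{proj}_K$ for the metric projection and $N_K(k)=\{\nu:\langle\nu,w-k\rangle\le0\ \forall w\in K\}$ for the normal cone at $k\in K$.

**Lemma 2.1.** *(i) Under (H1)–(H3), the set $\phi(\Xi)$ is closed and convex.*

*(ii) Let $\phi$ be a Lipschitz, strongly monotone map of $\mathbb R^d$ into itself, and let $K\ne\emptyset$ be closed and convex. Then $\phi^{-1}(K)$ is a solution set in $\mathbb R^d$, with $C=\mathbb R^d$ and transformation $\phi$.*

*Proof.* (i) By (H2), $A=\varphi\circ\phi^{-1}$ is monotone and continuous on $C$. Minty's lemma gives $\phi(\Xi)=\mathrm{Sol}_d(C,A)\cap\mathrm{Sol}_d(C,\psi)$. This is an intersection of $C$ with closed half-spaces.

(ii) For small $\lambda>0$ the map $I-\lambda\phi$ is a contraction, so $\phi$ is a homeomorphism onto $\mathbb R^d$. Take $\varphi=(I-\mathrm{proj}_K)\circ\phi$ and $\psi=0$. Then (H2) holds with $\vartheta=1$, and $\Xi$ is the zero set of $\varphi$. □

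The next lemma is a standard use of Kirszbraun's theorem ([8]), going back to Minty [10].

**Lemma 2.2.** *Let $D\subset\mathbb R^d$ be nonempty and let $M:D\to\mathbb R^d$.*

*(i) If $M$ is Lipschitz and strongly monotone, it extends to a Lipschitz, strongly monotone homeomorphism of $\mathbb R^d$.*

*(ii) If $M$ is the inverse of a strongly monotone map, it extends to a continuous monotone map on $\mathbb R^d$.*

*Proof.* In (i), extend the contraction $I-\lambda M$, with $\lambda>0$ small, without increasing its Lipschitz constant. In (ii), extend the nonexpansive map $2\tau M-I$, where $\tau$ is the modulus of $M^{-1}$. □

A *convexifier* of a compact set $S\subset\mathbb R^d$ is a continuous, strongly monotone map $S\to\mathbb R^d$ with convex image. Suppose that $S$ is a solution set in a Hilbert space containing $\mathbb R^d$ as a subspace. By Lemma 2.1, $\mathrm{proj}_{\mathbb R^d}\circ\phi|_S$ is a convexifier with the same $\tau$ and no larger Lipschitz constant. Lower bounds for convexifiers therefore apply to every choice of $H$ and $C$.

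**Lemma 2.3.** *Let $\phi$ be a convexifier of $S$ and let $K=\phi(S)$. Then $\phi(\partial S)=\partial K$. If $p\in\partial S$ and $0\ne\nu\in N_K(\phi(p))$, then $p+t\nu\notin S$ for all $t>0$.*

*Proof.* The first assertion follows from invariance of domain, applied to $\phi$ and $\phi^{-1}$. If $p+t\nu\in S$ with $t>0$, then

$$\tau t^2\|\nu\|^2\le t\langle\phi(p+t\nu)-\phi(p),\nu\rangle\le0,$$

which is impossible. □

Identify $\mathbb R^2$ with $\mathbb C$. A *regular region* is a compact set $S$ bounded by a Jordan curve made of finitely many closed regular $C^2$ arcs, with all interior angles in $(0,2\pi)$. Every simple polygon is a regular region.

Parametrize $\partial S$ counterclockwise by arc length as $x(s)$, $s\in\mathbb R$, with period $\ell$. Away from the corners write $x'(s)=e^{i\theta(s)}$, where $\theta$ is continuous on each arc and its jumps lie in $(-\pi,\pi)$. Then $\theta(s+\ell)=\theta(s)+2\pi$. Define

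$$\beta(S)=\sup_{s\le t}\big(\theta(s)-\theta(t)\big),\tag{2.2}$$

where corners are omitted. For any nondecreasing function $\omega$,

$$|\theta-\omega|\le\gamma\quad\Longrightarrow\quad\beta(S)\le2\gamma.\tag{2.3}$$

**Lemma 2.4** ([13, Theorems 2.6 and 3.9]). *A conformal map $f$ of the unit disc onto the interior of a regular region $S$ extends to a homeomorphism of the closed disc onto $S$. If $|\zeta|=1$ and the interior angle at $f(\zeta)$ is $\pi a$, then $f'(z)/(z-\zeta)^{a-1}$ extends continuously, without zeros, to a neighbourhood of $\zeta$ in the closed disc.*

Write $f(e^{it})=x(s(t))$ with $s(t)$ continuous and increasing. The lemma shows that $\arg f'$ is bounded and that its boundary values have the same jumps as $\theta$. Hence a suitable branch satisfies, away from the corners,

$$\arg f'(e^{it})=\theta(s(t))-t-\pi/2.\tag{2.4}$$

## 3. MAIN RESULTS

We first treat planar regions, then the exponential lower bound, and finally arbitrary finite dimensions.

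**Theorem 3.1.** *Let a regular region $S$ have a $\tau$-strongly monotone convexifier $\phi$. Then $\beta(S)<\pi$. If $\phi$ is also $L$-Lipschitz, then*

$$L/\tau\ge\sec(\beta(S)/2).\tag{3.5}$$

*Conversely, let $\kappa>1$ and $0<\gamma<\arccos(1/\kappa)$. Then some regular region with $\beta\ge2\gamma$ is a solution set with $C=\mathbb R^2$ and $L/\tau\le\kappa$ on the whole plane.*

*Proof.* Put $K=\phi(S)$ and $k(s)=\phi(x(s))$. By Lemma 2.3, $k$ runs once around the boundary of the convex body $K$ in each period.

Take $h>0$ so small that $\theta$ oscillates by less than $\pi$ on every interval of length $2h$. The chord $x(s+h)-x(s)=\int_s^{s+h}e^{i\theta}$ then has an argument $\theta_h(s)$ between the infimum and the supremum of $\theta$ on $(s,s+h)$. The function $\theta_h$ is continuous and gains $2\pi$ per period. As $h\to0$, it tends to $\theta$ away from the corners. Set

$$q_h(s)=\frac{k(s+h)-k(s)}{x(s+h)-x(s)}.$$

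Strong monotonicity gives $\operatorname{Re}q_h\ge\tau$, so $q_h$ has a continuous argument $\alpha_h$ with values in $(-\pi/2,\pi/2)$.

Now $\theta_h+\alpha_h$ is a continuous argument of $k(s+h)-k(s)$. A chord of a convex curve turns monotonically as its endpoints advance. Since $\theta_h+\alpha_h$ gains $2\pi$ per period, it is nondecreasing. Thus

$$\theta_h(s)-\theta_h(t)\le\alpha_h(t)-\alpha_h(s),\qquad s\le t.\tag{3.6}$$

If $\phi$ is $L$-Lipschitz, then $|q_h|\le L$ and $|\alpha_h|\le\arccos(\tau/L)$. Letting $h\to0$ in (3.6) proves (3.5).

Next drop the Lipschitz assumption, and suppose that $\beta(S)\ge\pi$. The supremum in (2.2) may be restricted to $0\le s\le\ell$ and $s\le t\le s+\ell$. It is therefore a difference of one-sided limits of $\theta$ at points $a\le b$. All jumps have size less than $\pi$, so $a<b$.

Let $c>0$ bound the absolute curvature of the boundary arcs. For suitable fixed signs and a small $u_0>0$,

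$$\theta_h(a\pm u)-\theta_h(b\pm u)\ge\pi-3cu,\qquad 2h\le u\le u_0.$$

By (3.6), $\alpha_h(b\pm u)\ge\pi/2-3cu$, and hence $|q_h(b\pm u)|\ge\tau/(3cu)$. For small $h$, the corresponding chords of $\partial S$ have length at least $h/2$. Consequently,

$$\operatorname{length}(\partial K)\ge\frac1h\int_0^\ell|k(s+h)-k(s)|\,ds\ge\int_{2h}^{u_0}\frac{\tau}{6cu}\,du.$$

The right side tends to infinity as $h\to0$, whereas a bounded convex curve has finite length. Hence $\beta(S)<\pi$.

For sharpness we use slow twists, a device due to John [6]. Choose $0<\varepsilon<\cos\gamma$ with $(1+\varepsilon)/(\cos\gamma-\varepsilon)\le\kappa$. Since $\int_0 dr/r$ diverges, there is a smooth function $\chi:[0,\infty)\to[0,\gamma]$ that equals $\gamma$ near $0$, vanishes on $[1/2,\infty)$, and satisfies $|r\chi'(r)|\le\varepsilon$. For $\sigma=\pm1$ define

$$\phi(z)=\sigma+(z-\sigma)e^{i\sigma\chi(|z-\sigma|)},\qquad |z-\sigma|\le1/2,$$

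and put $\phi(z)=z$ elsewhere. At each point, $D\phi$ is within $\varepsilon$ of a rotation through an angle in $[-\gamma,\gamma]$. We may therefore take $L=1+\varepsilon$ and $\tau=\cos\gamma-\varepsilon$.

By Lemma 2.1, the regular region $\phi^{-1}([-2,2]\times[0,1])$ is a solution set. Along the preimage of the bottom side, its tangent angle stays in $(-\pi/2,\pi/2)$ by strong monotonicity. This angle is $\gamma$ at $-1$ and $-\gamma$ at $1$. Thus $\beta\ge2\gamma$. □

**Theorem 3.2.** *For a regular region $S$, the following are equivalent.*

*(a) $S$ is a solution set in some Hilbert space containing $\mathbb R^2$.*

*(b) $\beta(S)<\pi$.*

*(c) $S$ is a solution set with $H=C=\mathbb R^2$ and a Lipschitz transformation $\phi$.*

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorem 3.1. Assume (b).

*Step 1: a strictly monotone boundary map.* We follow Kaplan's construction. Take $f$ from Lemma 2.4 and put $\tilde\theta(t)=\theta(s(t))$. Choose $\beta'<\pi$ larger than $\beta(S)$ and than all jumps of $\theta$. For some $\varepsilon>0$ we have $\tilde\theta(u)-\tilde\theta(t)\le\beta'$ whenever $u\le t+\varepsilon$. The nondecreasing function $\Theta(u)=\sup_{v\le u}\tilde\theta(v)$ therefore satisfies

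$$\tilde\theta(t)\le\Theta(u)\le\tilde\theta(t)+\beta',\qquad t\le u\le t+\varepsilon.$$

Average $\Theta(t+\cdot)$ against a smooth probability density supported in $(0,\varepsilon)$, and subtract $\beta'/2$. Then take a convex combination with the function $t$, giving $t$ a small positive weight. We obtain a smooth function $\omega$ and a number $\gamma<\pi/2$ such that

$$\omega'>0,\qquad\omega(t+2\pi)=\omega(t)+2\pi,\qquad|\omega-\tilde\theta|\le\gamma.\tag{3.7}$$

Let $U$ be holomorphic in the disc with boundary values $\operatorname{Im}U(e^{it})=\omega(t)-t-\pi/2$. It is smooth on the closed disc. Let $g$ be a primitive of $e^U$. The closed curve $g(e^{it})$ has tangent angle $\omega(t)$, which increases strictly and by exactly $2\pi$. It is therefore a convex Jordan curve. By the argument principle, $g$ maps the closed disc homeomorphically onto a convex body $K_0$.

By (2.4), (3.7) and the maximum principle for bounded harmonic functions, $|\arg(f'/g')|\le\gamma$. Hence the homeomorphism $M=f\circ g^{-1}:K_0\to S$ has its derivative in the sector $|\arg z|\le\gamma$. Integration along segments places its difference quotients in the same sector. This extends to $\partial K_0$ by continuity, and the quotients are nonzero by injectivity. With $k_0(s)=M^{-1}(x(s))$, we obtain

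$$\langle k_0(t)-k_0(s),x(t)-x(s)\rangle>0,\qquad 0<t-s<\ell.\tag{3.8}$$

*Step 2: changing the speed of the convex curve.* Regard $\omega$ as a continuous, strictly increasing function of $s$. Then $dk_0=e^{i\omega}d\mu$, where $\mu$ is a finite atomless measure of full support on $[0,\ell]$. Divide this interval into $m$ equal parts, and let $\rho_m$ be the positive step function whose integral over each part is the $\mu$-measure of that part. The curves

$$k_m(s)=k_0(0)+\int_0^s\rho_m(u)e^{i\omega(u)}\,du$$

converge uniformly to $k_0$ on $[0,\ell]$.

Fix three short intervals over which the integrals of $e^{i\omega}$ positively span the plane. By adding nonnegative multiples of their indicator functions to $\rho_m$, with coefficients tending to zero, we can arrange that $k_m(\ell)=k_m(0)$. Uniform convergence is preserved. Extend $k_m$ periodically. It is a Lipschitz convex Jordan curve, since its tangent angle is still $\omega$.

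Fix $\gamma'\in(\gamma,\pi/2)$. Choose $\delta\in(0,\ell/2)$, independent of $m$, such that $\omega$ varies by at most $\gamma'-\gamma$ on intervals of length $\delta$. For $0<t-s\le\delta$,

$$\begin{aligned}\langle k_m(t)-k_m(s),x(t)-x(s)\rangle&=\int_s^t\!\!\int_s^t\rho_m(u)\cos(\omega(u)-\theta(v))\,du\,dv\\&\ge(\min\rho_m)\cos\gamma'\,|x(t)-x(s)|^2.\end{aligned}$$

For $\delta\le t-s\le\ell-\delta$, the left side has a positive lower bound when $m$ is large, by (3.8), compactness and uniform convergence. For such an $m$, the map $x(s)\mapsto k_m(s)$ is strongly monotone on $\partial S$. It is Lipschitz because, in the absence of cusps, the shorter arc between two boundary points is comparable to their distance.

*Step 3: extension.* Lemma 2.2 extends this map to a Lipschitz, strongly monotone homeomorphism $\phi$ of the plane. It carries $\partial S$ onto a convex Jordan curve, and hence carries $S$ onto a convex body. Lemma 2.1 gives (c). □

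**Example 3.1.** The L-shaped region $[0,2]^2\setminus(1,2]^2$ has $\beta=\pi/2$, so it is a solution set. The U-shaped region $([0,3]\times[0,2])\setminus((1,2)\times(1,2])$ has $\beta=\pi$, so it is not a solution set in any Hilbert space.

Although (3.5) is sharp, individual regions can be far more expensive.

**Theorem 3.3.** *There are a constant $\Lambda$ and simple polygons $P_n$, $n\ge1$, with $3n+10$ vertices and diameter $O(n)$, having the following properties.*

*(i) $\beta(P_n)=\pi-2\arctan(1/8)$. In particular, $P_n$ is a solution set in $\mathbb R^2$.*

*(ii) A $\Lambda$-bi-Lipschitz homeomorphism of the plane maps $P_n$ onto a rectangle.*

*(iii) Every $L$-Lipschitz, $\tau$-strongly monotone convexifier of $P_n$ satisfies $L/\tau\ge(5/2)^n$.*

*Proof.* We cut interlocking notches from the two long sides of a rectangle. The isometry $G(x,y)=(y+4,x+1)$ preserves the strip $-1\le x-y\le4$. Put $p_j=G^j(0,0)$. Let $u_j=(1,0)$ for even $j$ and $u_j=(0,1)$ for odd $j$. Then

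$$p_{j+1}-p_j=4u_j+u_{j+1}.\tag{3.9}$$

Define

$$W_j=\{p_j+au_j+bu_{j+1}:|b|<a/8\},$$

$$B_n=\{(x,y):-1\le x-y\le4,\ -1\le x+y\le5n+11\},\qquad P_n=B_n\setminus\bigcup_{j=0}^{n+1}W_j.$$

The set $T_0=\overline{W_0}\cap B_n$ is the triangle with vertices $(0,0)$, $(32/9,-4/9)$ and $(32/7,4/7)$. The other closed notches are $T_j=G^jT_0$. We have $y\le4/7$ on $T_0$ and $y\ge1$ on every $T_j$ with $j\ge1$. Since $G$ is an isometry, any two notches are at distance at least $3/7$. Each notch meets one long side of $B_n$ and is at distance more than $1/2$ from the other three sides. Thus $P_n$ is a simple polygon with $4+3(n+2)$ vertices.

(i) Put $\delta=\arctan(1/8)$. On the notched side $x-y=4$, the tangent angle takes the values $\pi/4$, $\pi-\delta$ and $\delta$. On the next short side it is $3\pi/4$. On the other notched side it takes the values $5\pi/4$, $3\pi/2-\delta$ and $\pi/2+\delta$. On the last side it is $7\pi/4$.

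Give $\omega$ the values $\pi/2$, $3\pi/4$, $\pi$ and $7\pi/4$ on these four parts, and let it gain $2\pi$ per period. Then (2.3) gives $\beta(P_n)\le\pi-2\delta$. The turn at any tip $p_j$ gives equality.

(ii) Consider the convex quadrilateral with vertices $(-1/10,0)$, $(32/9,-4/9)$, $(41/10,0)$ and $(32/7,4/7)$. Fix its boundary and exterior, send $p_0$ to $(4,0)$, and interpolate affinely on the four triangles with vertex $p_0$. This bi-Lipschitz map flattens the first notch. Its conjugates by $G^j$, $0\le j\le n+1$, have disjoint supports. Their composition maps $P_n$ onto $B_n$, with a bi-Lipschitz constant independent of $n$.

(iii) Let $\phi$ be such a convexifier, and put $K=\phi(P_n)$ and $k_j=\phi(p_j)$. By Lemma 2.3, $K$ has a nonzero normal at $k_j$, and the ray from $p_j$ in this direction enters $W_j$. We can scale the normal to have the form

$$\nu_j=u_j+\delta_ju_{j+1},\qquad|\delta_j|<1/8.$$

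For $0\le j\le n$, write $k_{j+1}-k_j=a_ju_j+b_ju_{j+1}$. The normal inequalities at $k_j$ and $k_{j+1}$, and strong monotonicity applied to (3.9), give

$$a_j\le|b_j|/8,\qquad b_j\ge-|a_j|/8,\qquad4a_j+b_j\ge17\tau.\tag{3.10}$$

If $b_j\le0$, these inequalities yield $0<a_j\le|b_j|/8\le a_j/64$, which is impossible. Hence

$$b_j>0,\qquad-b_j/4\le a_j\le b_j/8.\tag{3.11}$$

For $j<n$, the inequality $\langle k_{j+2}-k_j,\nu_j\rangle\le0$ reads

$$a_j+b_{j+1}+\delta_j(b_j+a_{j+1})\le0.$$

By (3.11), this gives $b_{j+1}\le b_j/4+b_j/8+b_{j+1}/32$, that is, $b_{j+1}\le\frac{12}{31}b_j$. Finally, $b_0\le\|k_1-k_0\|\le\sqrt{17}\,L$. Using (3.10) and (3.11) once more, we get

$$17\tau\le\tfrac32b_n\le\tfrac32\left(\tfrac{12}{31}\right)^n\sqrt{17}\,L.$$

Since $31/12>5/2$, the assertion follows. □

We now work in $\mathbb R^d$, $d\ge2$, with no regularity assumptions on the sets. A *ray* is a set $R=\{p+t\nu:t\ge0\}$ with $\nu\ne0$. Call a finite family of rays $R_j=\{p_j+t\nu_j:t\ge0\}$ *expansive* if there are vectors $k_j$ such that

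$$\langle k_j-k_l,p_j-p_l\rangle>0,\qquad\langle k_j-k_l,\nu_j\rangle>0\qquad(j\ne l).\tag{3.12}$$

These finitely many linear inequalities imply

$$\langle k_j-k_l,x-y\rangle>0\qquad(x\in R_j,\ y\in R_l,\ j\ne l).\tag{3.13}$$

Thus the rays are disjoint, and translating each $R_j$ with velocity $k_j$ increases all distances between points of different rays. The name is borrowed from the expansive motions of Connelly, Demaine and Rote [3]. A single ray is always expansive.

**Theorem 3.4.** *Let $X\subset\mathbb R^d$ be compact and $F\subset\mathbb R^d$ be finite, both nonempty. The following are equivalent.*

*(a) Some solution set in $\mathbb R^d$ contains $X$ and misses $F$.*

*(b) Some monotone homeomorphism $\phi$ of $\mathbb R^d$ satisfies $\phi(F)\cap\operatorname{conv}\phi(X)=\emptyset$.*

*(c) $F$ is covered by an expansive family of rays, all of which miss $X$.*

*When these conditions hold, one can take $C=\mathbb R^d$ and a Lipschitz transformation in (a).*

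*Proof.* Assume (a) or (b), and put $K=\operatorname{conv}\phi(X)$. There is a continuous monotone map $M$ on $\mathbb R^d$ with $X\subset M(K)$ and $F\cap M(K)=\emptyset$. In case (b) it is $\phi^{-1}$. In case (a) it is an extension of $\phi^{-1}$, by Lemmas 2.1(i) and 2.2(ii).

Choose a smooth, strictly convex body $Q$ containing $K$ in its interior, so close to $K$ that $F\cap M(Q)=\emptyset$. For each $p\in F$, the Hartman–Stampacchia theorem ([5]) provides $k\in Q$ with $p-M(k)\in N_Q(k)$. This vector is nonzero. Hence $k\in\partial Q$ and $p=M(k)+t\nu$, where $t>0$ and $\nu$ is the outer unit normal at $k$.

List the distinct points $k$ so obtained as $k_j$, with normals $\nu_j$. Among the points of $F$ assigned to $k_j$, let $p_j=M(k_j)+t_j\nu_j$ have the smallest parameter. The rays from $p_j$ in the directions $\nu_j$ cover $F$. Strict convexity gives the second inequality of (3.12). Together with the monotonicity of $M$ and $t_j,t_l>0$, it gives the first.

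If one of these rays met $X$, we would have $M(k_j)+t\nu_j=M(k)$ for some $k\in K$ and $t>0$. Monotonicity would give $\langle\nu_j,k-k_j\rangle\ge0$, contrary to $k\in\operatorname{int}Q$. This proves (c).

Conversely, assume (c), with $\|\nu_j\|=1$. By (3.12) and Lemma 2.2(i), there is a Lipschitz, strongly monotone map $M$ on $\mathbb R^d$ with $M(k_j)=p_j$. Choose $r>0$ such that $2r<\langle k_j-k_l,\nu_j\rangle$ for all $j\ne l$. Let $Q$ be the convex hull of the closed balls with radius $r$ and centres $k_j-r\nu_j$. Then

$$\langle w-k_j,\nu_j\rangle<0\quad(w\in Q\setminus\{k_j\}),\qquad N_Q(k_j)=[0,\infty)\nu_j.\tag{3.14}$$

The operator $T=(M+N_Q)^{-1}$ takes values in $Q$ and is defined everywhere, by [5]. Strong monotonicity of $M$ makes it single-valued, monotone and Lipschitz. By (3.14), $T(x)=k_j$ exactly when $x\in R_j$. Since the compact set $X$ misses $R_j$,

$$\max_{x\in X}\langle T(x),\nu_j\rangle<\langle k_j,\nu_j\rangle=\langle T(p),\nu_j\rangle\qquad(p\in F\cap R_j).$$

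For small $\varepsilon>0$, the strict inequalities between the outer terms persist when $T$ is replaced by $\phi=T+\varepsilon I$. Thus $\phi(F)$ misses $\operatorname{conv}\phi(X)$. The map $\phi$ is Lipschitz and strongly monotone, so (b) holds, and (a) follows from Lemma 2.1(ii). □

**Corollary 3.1.** *For $d=2$, the conditions of Theorem 3.4 hold if and only if $F$ is covered by finitely many pairwise disjoint rays that miss $X$.*

*Proof.* Necessity follows from (3.13). For sufficiency, prolong the rays slightly backward so that no endpoint belongs to $F$. Choose $0<\varepsilon<\pi/8$ such that $2\varepsilon$ is smaller than every nonzero angle between their directions.

Take a large disc centred at the origin whose interior contains $X$, $F$ and the endpoints. We may assume that the polar angle at which $R_j$ leaves the disc differs by less than $\varepsilon$ from a direction angle $\omega_j$ of $R_j$. Number the $m$ rays by increasing exit angle. The choice of $\varepsilon$ gives $\omega_1\le\dots\le\omega_m\le\omega_1+2\pi$.

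Remove from the disc the open wedges with axes $R_j$ and half-angle $\delta$. For small $\delta$, the result is a regular region $S$ containing $X$ and missing $F$. The two sides of the $j$th notch have tangent angles $\omega_j+\pi-\delta$ and $\omega_j+\delta$. Put $\omega=\omega_j+\pi/2$ there, and interpolate linearly along the circular arcs. Then $\omega$ is nondecreasing. Moreover, $|\theta-\omega|$ equals $\pi/2-\delta$ on the notches and is at most $2\varepsilon$ on the arcs. By (2.3) and Theorem 3.2, $S$ is a solution set. □

**Remark 3.1.** A new obstruction appears in $\mathbb R^3$, analogous to Edelsbrunner's acyclicity theorem [4]. Fix $e\ne0$, and say that $R$ *passes over* $R'$ if $x-y$ is a positive multiple of $e$ for some $x\in R$ and $y\in R'$. A family satisfying (3.13) has no cycle of distinct rays, each passing over the next. Indeed, summing $\langle k_j-k_{j+1},e\rangle>0$ around such a cycle would give $0>0$.

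Suppose also that $x$ and $y$ are not endpoints, and that $e$ and the two directions are linearly independent. Then the relation survives small changes of the directions, since the parameters of $x$, $y$ and the multiple of $e$ solve a nonsingular linear system.

**Theorem 3.5.** *For every $n\ge3$ there are a compact set $X\subset\mathbb R^3$ and an $n$-point set $F$ with the following properties.*

*(i) The points of $F$ are the endpoints of pairwise disjoint rays missing $X$.*

*(ii) For each proper subset $F'\subset F$, some solution set in $\mathbb R^3$ contains $X$ and misses $F'$.*

*(iii) Every solution set in $\mathbb R^3$ that contains $X$ meets $F$.*

*Proof.* Write $\mathbb R^3=\mathbb C\times\mathbb R$. Put $e=(0,1)$, $\zeta=\exp(2\pi i/n)$ and $p_j=(\zeta^j,0)$, with indices modulo $n$. Let $F=\{p_1,\dots,p_n\}$. For $0\le b<1$, let $R_j$ start at $p_j$ and have direction

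$$\nu_j=(1-b)p_{j+1}-p_j+e.$$

With $w=(1-b)\zeta-1$, its point at height $t$ is $(\zeta^j(1+tw),t)$. Since $\operatorname{Im}w>0$, the factor $1+tw$ never vanishes. The rays are therefore pairwise disjoint.

We claim that every $n-1$ of them form an expansive family when $b$ is small. By symmetry and the strictness of (3.12), it suffices to treat $R_1,\dots,R_{n-1}$ at $b=0$. Take

$$k_j=\lambda(i\zeta^j,0)+p_j-5je,\qquad1\le j\le n-1.$$

Then $\langle k_j-k_l,p_j-p_l\rangle=\|p_j-p_l\|^2>0$ for $j\ne l$. For $l=j+1$, we have $\langle k_j-k_l,\nu_j\rangle=5-|\zeta-1|^2>0$. For every other $l\ne j$, the coefficient of $\lambda$ in $\langle k_j-k_l,\nu_j\rangle$ is twice the oriented area of the triangle $\zeta^j,\zeta^{j+1},\zeta^l$, which is positive. A large $\lambda$ proves the claim.

The horizontal projections of $R_j$ and $R_{j+1}$ meet at parameters $t$ and $t'$ when $1+tw=\zeta(1+t'w)$, that is, when

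$$t-\zeta t'=\frac{\zeta-1}{w}=\left(1-\frac b2+\frac{ib}2\cot\frac\pi n\right)^{-1}.$$

For $b>0$ the right side has negative imaginary part, so $t'>0$. Also, $(t,t')\to(1,0)$ as $b\to0$. Fix $b>0$ so small that the claim holds and $t>t'>0$. Each $R_j$ then passes over $R_{j+1}$, and this relation is stable by Remark 3.1.

Let $X$ be the closed ball of radius $2$ about the origin with the open $\varepsilon$-neighbourhoods of the rays removed. Take $\varepsilon$ so small that these neighbourhoods are disjoint within the ball. Assertion (i) is clear, and (ii) follows from Theorem 3.4.

A ray from $p_j$ that misses $X$ must remain in the $j$th neighbourhood until it leaves the ball. It travels a distance of at least $1$ before doing so. Its direction is therefore within $\arcsin\varepsilon$ of that of $R_j$. For small $\varepsilon$, every family of rays covering $F$ and missing $X$ consequently contains a cycle as in Remark 3.1. No such family is expansive, and Theorem 3.4 gives (iii). □

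## 4. CONCLUDING REMARKS

Among regular planar regions, the framework of [16] reaches exactly those with $\beta<\pi$, and it may do so only at exponential cost. Weakening (H3) cannot change these limits, because $\mathrm{Sol}_d(C,\psi)$ is convex for every $\psi$. The question in [16] about weakening the last condition of (H3) concerns convergence of the algorithm and is not addressed here.

Replacing strongly monotone transformations by arbitrary monotone homeomorphisms of $\mathbb R^d$ gives no additional power to separate finite sets from compact sets, by Theorem 3.4. To gain such power one must give up monotonicity itself. A natural substitute is $\|\phi(x)-\phi(y)\|\ge\tau\|x-y\|$, which is the form in which $\tau$ enters the estimates of [16]. For the polygons of Theorem 3.3, this change reduces the required distortion from at least $(5/2)^n$ to a constant.

Theorem 3.3 uses the fixed value $\beta=\pi-2\arctan(1/8)$, which we have not tried to optimize. How small can $\beta$ be in a family of polygons that is uniformly bi-Lipschitz to convex sets but requires $L/\tau$ to grow exponentially with the number of vertices?
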